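\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Selfish Knapsack with Hidden and Fake Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the selfish knapsack problem of Feigenbaum and Johnson, in which each of $n$ agents privately owns a set of items and wants as much of her own value packed as possible. Strategyproof $2$-approximate mechanisms were known when agents can only report fake items, and when they can only hide real ones. Feigenbaum and Johnson asked whether any constant ratio is possible in the full model, where agents can do both. We give a randomized $2$-approximate mechanism for the full model, which matches their lower bound. The mechanism is universally strategyproof: truthful reporting is dominant for every outcome of its coin toss. It comes from a general transformation that makes any deterministic substitutable selection rule strategyproof without lowering any agent's utility. The mechanism solves NP-hard subproblems, but a variant is universally strategyproof, $(2+\epsilon)$-approximate, and runs in time polynomial in the input length and $1/\epsilon$. If incentives are required only in expectation, we attain ratio exactly $2$ in polynomial time, even against coalitions that share their gains. If such coalitions must be deterred for every outcome of the coins, and sizes and values are unrestricted, the optimal ratio is exactly $n$. Finally, we obtain ratio $2$ for any number of identical knapsacks (with no bound on running time), and ratio $2d$ for a $d$-dimensional knapsack, with a lower bound that tends to $d+1$ as $n$ grows.
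\end{abstract}

\section{Introduction}

A knapsack algorithm selects items of large total value that fit within a given capacity. Often the list of candidates is supplied by parties with a stake in the selection. Think of an observatory that divides a night of telescope time among research groups. It can assess the duration and merit of each request it receives. It cannot see the requests a group has kept to itself, and it cannot tell whether a group needs everything it asks for. A group may therefore withhold one request, or add an unneeded one, in order to get another approved.

Feigenbaum and Johnson \cite{FJ} formalized this situation as the selfish knapsack problem. Each agent reports a set of items, a mechanism packs some of the reported items, and no money changes hands. An agent's utility is the value of her real items in the knapsack. In the \emph{understating model} agents may hide items, in the \emph{overstating model} they may add fake items, and in the \emph{full model} they may do both.

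The main results of \cite{FJ} concern HALF-GREEDY. This mechanism tosses a fair coin, and either packs the most valuable item, or packs items by decreasing value-to-size ratio until one does not fit. It is strategyproof and $2$-approximate in the overstating model, where no better ratio is possible. Once items can be hidden it is not strategyproof, and the ratio $2$ is guaranteed only at Bayes-Nash equilibria (in the full model, only at those without malicious reports). For the understating model, Cembrano, Klimm and Knaack \cite{CKK} later obtained a strategyproof $2$-approximation by changing the greedy branch. Each agent receives as a quota the space her items occupy in the fractional greedy solution, and her best set within that quota is packed. Each of these two mechanisms is vulnerable to the lie that the other resists:

\begin{example}\label{ex:intro}
Let items $a,b,c,d,e$ have values $1,2,10,3,8$ and sizes $\frac1{10},\frac12,\frac12,\frac12,1$, respectively, and let the capacity be $1$. The order by value-to-size ratio is $c,a,e,d,b$. In every profile below the most valuable item is $c$, so only the greedy branch matters.
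\begin{enumerate}
\item \underline{Instance 1}: agent $1$ owns $a$ and $b$, and agent $2$ owns $c$. The greedy branch of HALF-GREEDY packs $c$ and $a$. If agent $1$ hides $a$, it packs $c$ and $b$, and her utility doubles.
\item \underline{Instance 2}: agent $1$ owns $b$, and agent $2$ owns $c$ and $d$. Agent $1$'s quota is $0$. If she adds the fake item $e$, her quota becomes $\frac12$. Item $e$ does not fit in this quota, so her real item $b$ is packed.
\end{enumerate}
\end{example}

Whether the full model admits a strategyproof mechanism with any constant approximation ratio was left open in \cite[Section 8]{FJ}. Serving a single random agent gives ratio $n$, and we know of no better bound in the literature. We show that the optimal ratio is $2$.

The problem belongs to approximate mechanism design without money \cite{PT}. The closest works are \cite{FJ} and \cite{CKK}. The latter also gives a deterministic $3$-approximation in the understating model, where the first constant ratio was obtained by Chen, Gravin and Lu \cite{CGL}. Cembrano, Klimm, Knaack and Merino \cite{CKKM} study hidden items under other constraints. They let a mechanism compute each agent's best deviation on her behalf, and show that if deviating gains at most a factor $\beta$, then strategyproofness in expectation can be had at the cost of a factor $\beta$ in welfare. Our transformation also deviates on the agents' behalf. It applies only to substitutable rules, but it is deterministic, loses no welfare, and covers fake items. Dughmi and Ghosh \cite{DG} adapted the scaled lotteries of Lavi and Swamy \cite{LS} to knapsack-type problems without money in which each agent is a single job. We use such a lottery in Section \ref{sec:fractional}.

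\vskip .1cm\noindent{\bf Contributions.} Our main result (Theorem \ref{thm:main}) is that a mechanism we call HALF-MENU is \emph{universally strategyproof and $2$-approximate in the full model}. It thus has the incentive and welfare guarantees of both mechanisms above, and it also keeps the equilibrium guarantees of HALF-GREEDY. The main step is the observation that all agents can be given, simultaneously, the best outcome that each could obtain by manipulating the greedy rule alone: these outcomes always fit in the knapsack together.

Like the quota mechanism, HALF-MENU solves NP-hard subproblems. In polynomial time we obtain ratio $2+\epsilon$ with universal strategyproofness, and ratio exactly $2$ with strategyproofness in expectation, which is the notion used in \cite{FJ}. The latter mechanism is even collusion-proof, meaning that no coalition can raise its total expected utility. Requiring collusion-proofness for every outcome of the coins raises the optimal ratio to exactly $n$. Table \ref{tbl:bounds} collects these bounds.

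\begin{table}[t]
\begin{center}
\caption{\small Approximation Ratios in the Full Model (lower bounds assume unrestricted ground sets)}\label{tbl:bounds}
\smallskip
\small
\begin{tabular}{c|c|c|c|c}
 & Strategyproof & Univ.\ strategyproof & Collusion-proof & Univ.\ collusion-proof\\\hline
Previous UB & $n$ & $n$ & $n$ & $n$\\
UB & $2$ & $2$ & $2$ & $n$\\
UB, poly.\ time & $2$ & $2+\epsilon$ & $2$ & --\\
LB & $2$ \cite{FJ} & $2$ \cite{FJ} & $2$ \cite{FJ} & $n$
\end{tabular}
\end{center}
\end{table}

Section \ref{sec:model} gives the definitions. Section \ref{sec:menu} presents the transformation and proves the main theorem. Sections \ref{sec:rounded} and \ref{sec:fractional} contain the two polynomial-time mechanisms, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:several} treats several knapsacks and several resources, and Section \ref{sec:future} lists open questions.

\section{Model}\label{sec:model}

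We use the model of \cite{FJ}. The set of agents is $N=\{1,\ldots,n\}$, with $n\ge2$. Agent $i$ has a ground set $G_i$ of items that she might own. The ground sets are disjoint, and their union $G$ carries a fixed total order that is used to break ties. Item $a$ has size $s(a)\in(0,1]$ and value $v(a)>0$, and both functions extend additively to sets. The ground sets are \emph{unrestricted} if each contains infinitely many items of every size and value. Only the lower bounds need this assumption. All other sets of items in this paper are finite.

For $A\subseteq G$ we write $A_i=A\cap G_i$ and $A_{-i}=A\setminus G_i$, and similarly $A_K$ and $A_{-K}$ for $K\subseteq N$. We identify a profile with the union of its sets. Thus $X$ denotes the true profile, $X_i$ the true set of agent $i$, and $R$ the reported profile. A report must satisfy $R_i\subseteq X_i$ in the understating model and $R_i\supseteq X_i$ in the overstating model. In the full model, which is our default, any $R_i\subseteq G_i$ is allowed.

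A set $S$ is \emph{feasible} if $s(S)\le1$. A \emph{mechanism} $f$ maps each $R\subseteq G$ to a feasible set $f(R)\subseteq R$, which may be random. Agent $i$'s utility from $S$ is $u(X_i,S)=v(X_i\cap S)$. Let $OPT(A)$ be a most valuable feasible subset of $A$. The mechanism is \emph{$\alpha$-approximate} if $\alpha\,\E[v(f(X))]\ge v(OPT(X))$ for all $X$.

\begin{definition}
A mechanism $f$ \emph{resists} a coalition $K\subseteq N$ if, for every $X$ and all allowed reports $R_K$,
\[
\sum_{i\in K}\E[u(X_i,f(X))]\ \ge\ \sum_{i\in K}\E[u(X_i,f(X_{-K}\cup R_K))].
\]
It is \emph{strategyproof} if it resists every single agent, and \emph{collusion-proof} if it resists every coalition. It has one of these properties \emph{universally} if it is a lottery, independent of the reports, over deterministic mechanisms that have the property.
\end{definition}

Next we recall the greedy rules. Write $a\succ b$ if $v(a)/s(a)>v(b)/s(b)$, or if the ratios are equal and $a$ wins the tie. Let $L_A(b)=\{a\in A:a\succ b\}$. The GREEDY mechanism returns the longest feasible prefix in this order,
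\[
GR(A)=\{a\in A: s(L_A(a))+s(a)\le1\}.
\]
If $GR(A)\neq A$, then $o_A$ denotes the first item of $A$ outside this prefix. The MAXIMUM-VALUE mechanism $MV$ returns the most valuable item, with ties broken by the fixed order and $MV(\varnothing)=\varnothing$. For $a\in A$, let
\begin{equation}\label{eq:x}
x_a(A)=\min\left\{1,\ \frac{\max\{0,1-s(L_A(a))\}}{s(a)}\right\}.
\end{equation}
By a classical result \cite{Dantzig}, $x(A)$ maximizes $\sum_a v(a)y_a$ over all $y\in[0,1]^A$ with $\sum_a s(a)y_a\le1$. Call the maximum $LP(A)$. As $x(A)$ vanishes outside $GR(A)\cup\{o_A\}$,
\begin{equation}\label{eq:lp}
v(OPT(A))\le LP(A)\le v(GR(A))+v(MV(A)).
\end{equation}

Finally, suppose that $X$ is drawn from an arbitrary, possibly correlated, distribution. A strategy of agent $i$ maps $X_i$ to a random allowed report. A profile of strategies is a Bayes-Nash equilibrium (BNE) if no agent can raise her expected utility by changing her strategy. A BNE is $\alpha$-approximate if the expected sum of utilities is at least $\E[v(OPT(X))]/\alpha$. A mechanism has \emph{correlated price of anarchy} at most $\alpha$ if every BNE is $\alpha$-approximate under every distribution.

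\section{The HALF-MENU Mechanism}\label{sec:menu}

In this section we show how to make a certain class of mechanisms strategyproof at no cost in welfare, and apply this to GREEDY and MAXIMUM-VALUE. We then examine the non-truthful equilibria of the resulting mechanism. The class is defined by a condition familiar from matching theory \cite{KC}.

\begin{definition}
A deterministic mechanism $g$ is \emph{substitutable} if $g(A)\cap B\subseteq g(B)$ whenever $B\subseteq A$.
\end{definition}

That is, a chosen item stays chosen when other items are removed. Both greedy rules are substitutable, as shown in \cite[Lemma 1]{FJ}. For $GR$ this holds because $L_B(a)\subseteq L_A(a)$, and for $MV$ because the top item of $A$ is the top item of every subset containing it.

In the spirit of the taxation principle \cite{Hammond}, we offer each agent a menu that depends only on the reports of the others. It consists of the reports that $g$ would accept in their entirety.

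\begin{definition}
Let $g$ be substitutable. The \emph{menu} of agent $i$ against $B\subseteq G\setminus G_i$ is
\[
\mathcal M_i(B)=\{T\subseteq G_i: T\subseteq g(B\cup T)\}.
\]
Given reports $R$, let $T_i$ be a most valuable member of $\mathcal M_i(R_{-i})$ that is contained in $R_i$, with ties broken by any deterministic rule. Define $g^*(R)=\bigcup_{i\in N}T_i$.
\end{definition}

Every menu contains $\varnothing$, so $T_i$ exists. Several agents may choose items that $g$ rejects from $R$, and they do so without coordinating. The third part of the next lemma shows that their choices are nevertheless compatible.

\begin{lemma}\label{lem:menu}
Let $g$ be substitutable.
\begin{enumerate}
\item If $T\in\mathcal M_i(B)$, $T'\subseteq T$ and $B'\subseteq B$, then $T'\in\mathcal M_i(B')$.
\item For every $R$ and $i$, we have $g(R)\cap R_i\in\mathcal M_i(R_{-i})$.
\item If $T_i\subseteq R_i$ and $T_i\in\mathcal M_i(R_{-i})$ for every $i\in N$, then $T=\bigcup_{i\in N}T_i$ is feasible.
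\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, substitutability gives $T'\subseteq g(B\cup T)\cap(B'\cup T')\subseteq g(B'\cup T')$.

For part 2, let $S=g(R)\cap R_i$. Since $R_{-i}\cup S\subseteq R$, we have $S\subseteq g(R)\cap(R_{-i}\cup S)\subseteq g(R_{-i}\cup S)$.

For part 3, note that $T_{-i}\subseteq R_{-i}$. By part 1, $T_i\in\mathcal M_i(T_{-i})$, which says that $T_i\subseteq g(T)$. This holds for every $i$, so $T=g(T)$. Being an output of $g$, the set $T$ is feasible.
\end{proof}

\begin{theorem}\label{thm:transform}
If $g$ is substitutable, then $g^*$ is a deterministic mechanism that is strategyproof in the full model, and $u(X_i,g^*(X))\ge u(X_i,g(X))$ for every profile $X$ and agent $i$.
\end{theorem}

\begin{proof}
By part 3 of Lemma \ref{lem:menu}, $g^*(R)$ is a feasible subset of $R$. When the others report $X_{-i}$, a truthful agent $i$ receives
\begin{equation}\label{eq:truth}
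u(X_i,g^*(X))=\max\{v(T):T\in\mathcal M_i(X_{-i}),\ T\subseteq X_i\}.
\end{equation}
Suppose she reports an arbitrary $R_i$ instead. Her menu does not change, so her packed items form a set $T\in\mathcal M_i(X_{-i})$, and her utility is $v(T\cap X_i)$. By part 1, $T\cap X_i$ is one of the sets in (\ref{eq:truth}), so she does not gain. By part 2, $g(X)\cap X_i$ is also one of these sets, which proves the last claim.
\end{proof}

Neither proof refers to sizes, so Theorem \ref{thm:transform} holds for any notion of feasibility. We return to this in Section \ref{sec:several}.

\begin{definition}
The HALF-MENU mechanism tosses a fair coin, independently of the reports, and runs $GR^*$ on heads and $MV^*$ on tails.
\end{definition}

If ties are broken by the fixed order, $MV^*$ is simply $MV$, so only the greedy branch differs from HALF-GREEDY. In Instance 1 of Example \ref{ex:intro}, agent $1$'s menu in that branch contains $\{a\}$ and $\{b\}$ but not $\{a,b\}$, and she receives $b$ without hiding anything. In Instance 2 no set in her menu contains $b$, so the fake item is of no use.

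\begin{theorem}\label{thm:main}
In the full model, for any number of agents, HALF-MENU is universally strategyproof and $2$-approximate. Its expected value on $X$ is at least $LP(X)/2$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:transform}, both $GR^*$ and $MV^*$ are strategyproof. Summing the inequality of that theorem over the agents and applying (\ref{eq:lp}),
\[
\tfrac12v(GR^*(X))+\tfrac12v(MV^*(X))\ \ge\ \tfrac12v(GR(X))+\tfrac12v(MV(X))\ \ge\ \tfrac12LP(X)\ \ge\ \tfrac12v(OPT(X)).\qedhere
\]
\end{proof}

A strategyproof mechanism may have other equilibria besides truthful reporting. We now check that the bounds proved in \cite{FJ} for the equilibria of HALF-GREEDY carry over, by the same argument. As in \cite{FJ}, a report $R_j$ is \emph{malicious} for agent $j$ with true set $X_j$ if some other report gives every agent at least as much expected utility against every truthfully reported profile of the others, and strictly more to some agent against some such profile.

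Call $f$ \emph{competition-monotone} if $\E[u(X_i,f(B'\cup X_i))]\ge\E[u(X_i,f(B\cup X_i))]$ for all $i$, all $X_i$ and all $B'\subseteq B\subseteq G\setminus G_i$. HALF-MENU has this property, by (\ref{eq:truth}) and part 1 of Lemma \ref{lem:menu}.

\begin{theorem}\label{thm:bne}
Let $f$ be competition-monotone, $2$-approximate, and strategyproof in the full model. Then $f$ has correlated price of anarchy at most $2$ in the understating model. In the full model, every BNE of $f$ without malicious reports is $2$-approximate.
\end{theorem}

\begin{proof}
Let $R_j$ be a report that is either contained in $X_j$ or not malicious, and let $R_j'=R_j\cap X_j$. We claim that for all $Y\subseteq G\setminus G_j$ and $i\ne j$,
\begin{equation}\label{eq:harmless}
\E[u(Y_i,f(Y\cup R_j))]=\E[u(Y_i,f(Y\cup R_j'))].
\end{equation}
This is trivial if $R_j\subseteq X_j$. Otherwise, competition-monotonicity gives ``$\le$'' for all $Y$ and $i\neq j$. Agent $j$ also weakly prefers $R_j'$, since strategyproofness for the true set $R_j'$ gives
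\[
\E[u(X_j,f(Y\cup R_j))]=\E[u(R_j',f(Y\cup R_j))]\le\E[u(R_j',f(Y\cup R_j'))]=\E[u(X_j,f(Y\cup R_j'))].
\]
A strict inequality in (\ref{eq:harmless}) would therefore make $R_j$ malicious, and the claim follows.

Now take a BNE as in the statement, an agent $i$, and a realization of $X$ and $R$. Apply (\ref{eq:harmless}) to each $j\ne i$ in turn, and then use competition-monotonicity:
\[
\E[u(X_i,f(R_{-i}\cup X_i))]=\E[u(X_i,f((R\cap X)_{-i}\cup X_i))]\ge\E[u(X_i,f(X))].
\]
Averaged over $X$ and $R$, the left side is what agent $i$ gets by deviating to truthful reporting, which is at most her equilibrium utility. Summing over $i$, the equilibrium welfare is at least $\E[v(f(X))]\ge\E[v(OPT(X))]/2$.
\end{proof}

Theorem \ref{thm:main} needs no assumption about malice, but a bound on \emph{all} equilibria of a strategyproof mechanism does need one. If every agent reports one item of size and value $1$, some item is packed with probability at most $1/n$. If this is the only real item, the reports form an equilibrium with ratio at least $n$.

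\section{The ROUNDED-HALF-MENU Mechanism}\label{sec:rounded}

When only one agent reports items, $GR^*$ returns an optimal packing, so computing it is NP-hard. We cannot just optimize approximately over the menus, because the proof of strategyproofness needs the exact maximum in (\ref{eq:truth}). As with maximal-in-range mechanisms \cite{NR}, we instead simplify the problem in advance and solve the simpler problem exactly. The usual rounding grids depend on the number of items or on the largest one, both of which agents control. We therefore round each size on a grid determined by that size alone. In statements about running time, sizes and values are rational and the tie-breaking order is computable in polynomial time.

\begin{definition}
Let $\epsilon>0$ and $q=\lceil2/\epsilon\rceil$. For an item $a$, let $p(a)$ be the smallest number in $\{1,\frac12,\frac14,\ldots\}$ that is at least $s(a)$, and set
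\[
\delta(a)=\frac{p(a)}{2q},\qquad \bar s(a)=\delta(a)\left\lceil\frac{s(a)}{\delta(a)}\right\rceil .
\]
ROUNDED-HALF-MENU runs HALF-MENU with $\bar s$ in place of $s$ everywhere, including in the order $\succ$.
\end{definition}

Since $p(a)$ is a multiple of $\delta(a)$, and $s(a)\le p(a)<2s(a)$, we have
\begin{equation}\label{eq:round}
s(a)\le\bar s(a)\le 2q\,\delta(a)\le1\qquad\text{and}\qquad\bar s(a)\le(1+1/q)\,s(a).
\end{equation}
Rounded sizes can differ by exponentially large factors, but the textbook dynamic program needs only a few states for each item.

\begin{lemma}\label{lem:dp}
Given $m$ items with their rounded sizes, and a capacity $c\ge0$, a most valuable subset of rounded size at most $c$ can be found with $O(qm^2)$ arithmetic operations.
\end{lemma}

\begin{proof}
Number the items $a_1,\ldots,a_m$ so that $\delta_t=\delta(a_t)$ is nonincreasing. Then $\delta_t$ is an integer multiple of $\delta_{t+1}$. For $r\ge0$, let $V(t,r)$ be the largest value of a subset of $\{a_t,\ldots,a_m\}$ of rounded size at most $r$. We want $V(1,c)$. We have $V(m+1,r)=0$ and
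\[
V(t,r)=\max\{V(t+1,r),\ v(a_t)+V(t+1,r-\bar s(a_t))\},
\]
where the second term is present only if $\bar s(a_t)\le r$.

For $t\le m$, call $(t,r)$ a state if $r\ge0$ and $c-r$ is an integer multiple of $\delta_t$. The pair $(1,c)$ is a state. By divisibility, the recursion at a state with $t<m$ refers only to states. If $r\ge2qm\delta_t$, then all of $a_t,\ldots,a_m$ fit by (\ref{eq:round}), and $V(t,r)$ is their total value. For each $t$, at most $2qm$ states remain. We tabulate these for $t=m,\ldots,1$, and recover an optimal set by backtracking.
\end{proof}

\begin{theorem}\label{thm:rounded}
In the full model, ROUNDED-HALF-MENU is universally strategyproof and $(2+\epsilon)$-approximate. It runs in time polynomial in the input length and $1/\epsilon$.
\end{theorem}

\begin{proof}
The function $\bar s:G\to(0,1]$ does not depend on the reports, and values are unchanged. Hence Theorem \ref{thm:main} applies with sizes $\bar s$ and gives universal strategyproofness. The output is feasible because $s\le\bar s$. By (\ref{eq:round}), taking a fraction $1/(1+1/q)$ of each item of $OPT(X)$ is a fractional solution for the sizes $\bar s$. Theorem \ref{thm:main} therefore bounds the ratio by $2(1+1/q)\le2+\epsilon$.

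It remains to compute the set $T_i$ in the greedy branch. Let $B=R_{-i}$, and for $a\in R_i$ let $c_a=1-\bar s(L_B(a))$. Since $GR$ returns a prefix, a nonempty $T\subseteq R_i$ is in $\mathcal M_i(B)$ exactly when its last item $a$ is in $GR(B\cup T)$, that is, when $\bar s(T)\le c_a$.

For each $a\in R_i$ with $c_a\ge0$, apply Lemma \ref{lem:dp} to the items $L_{R_i}(a)\cup\{a\}$ with capacity $c_a$. Every nonempty member of the menu contained in $R_i$ is a candidate in one of these problems. Conversely, every nonempty candidate is in the menu, because its last item $a'$ equals or precedes $a$, and so $c_{a'}\ge c_a$. We may thus take $T_i$ to be the best solution found, or $\varnothing$ if there is none. With $m$ reported items in all, this takes $O(qm^3)$ operations on numbers of polynomial length.
\end{proof}

\section{The HALF-FRACTIONAL Mechanism}\label{sec:fractional}

If incentives need hold only in expectation, we can drop the $\epsilon$ and deter coalitions as well. The mechanism is the single-knapsack case of the scaled lottery of \cite{LS,DG}. What we add is its analysis for coalitions of agents who own many items and can both hide and invent them.

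\begin{definition}
On reports $R$, HALF-FRACTIONAL returns $GR(R)$ with probability $\frac12$. If $o_R$ exists, it returns $\{o_R\}$ with probability $\frac12x_{o_R}(R)$. With the remaining probability it returns $\varnothing$.
\end{definition}

\begin{theorem}\label{thm:fractional}
In the full model, HALF-FRACTIONAL is collusion-proof (hence strategyproof) and $2$-approximate. On $m$ items, its lottery can be computed with $O(m\log m)$ operations.
\end{theorem}

\begin{proof}
Each $a\in R$ is packed with probability $x_a(R)/2$, so the expected value is $LP(R)/2$. The running time is that of sorting.

For the incentives, write $w(S,A)=\sum_{a\in S}v(a)x_a(A)$ for $S\subseteq A$. We use two facts, which also appear in \cite[Lemma 3.3]{CKK}. Removing items cannot increase $LP$, and by (\ref{eq:x}) it cannot decrease $x_a$ for an item $a$ that remains. Let a coalition $K$ report $R_K$, and put $B=X_{-K}$ and $Y=R_K\cap X_K$. Twice the coalition's total expected utility is
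\[
w(Y,B\cup R_K)\le w(Y,B\cup Y)=LP(B\cup Y)-w(B,B\cup Y)\le LP(X)-w(B,X)=w(X_K,X).
\]
The first inequality uses $Y\subseteq R_K$, and the second uses $B\cup Y\subseteq X$. The last expression is twice the coalition's total expected utility under truthful reporting.
\end{proof}

By (\ref{eq:x}), HALF-FRACTIONAL is competition-monotone, so Theorem \ref{thm:bne} applies to it too.

\section{Lower Bounds}\label{sec:lower}

In this section the ground sets are unrestricted. Feigenbaum and Johnson \cite[Section 6]{FJ} proved that in the overstating model, for every $n\ge2$, no randomized strategyproof mechanism has ratio below $2$, and no deterministic strategyproof mechanism has a finite ratio. A mechanism that is strategyproof in the full model is strategyproof in the overstating model. Hence the ratios in Theorems \ref{thm:main} and \ref{thm:fractional} are optimal, and the coin toss in HALF-MENU cannot be avoided.

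HALF-MENU withstands agents who know its coin, and HALF-FRACTIONAL withstands coalitions. We now show that no constant ratio is possible against coalitions who know the coins, even if they have only two members. The reason is that one item can then have only a limited effect on anyone else. For a deterministic mechanism $f$, write $U_j(X)=u(X_j,f(X))$.

\begin{lemma}\label{lem:effect}
Let $f$ be deterministic and resist all coalitions of size at most $2$. If $b\in G_i\setminus X$ and $j\ne i$, then $|U_j(X\cup\{b\})-U_j(X)|\le v(b)$.
\end{lemma}

\begin{proof}
Let $\Delta_k=U_k(X\cup\{b\})-U_k(X)$, and let $K$ be $\{i\}$ or $\{i,j\}$. When the true profile is $X\cup\{b\}$, the coalition can hide $b$, so $\sum_{k\in K}\Delta_k\ge0$. When the true profile is $X$, it can fake $b$ and collect at least $\sum_{k\in K}U_k(X\cup\{b\})-v(b)$, so $\sum_{k\in K}\Delta_k\le v(b)$. Thus $\Delta_i$ and $\Delta_i+\Delta_j$ both lie in $[0,v(b)]$.
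\end{proof}

\begin{theorem}\label{thm:n}
In the full model with unrestricted ground sets, every lottery over deterministic mechanisms that each resist all coalitions of size at most $2$ has approximation ratio at least $n$. A universally collusion-proof mechanism attains ratio $n$.
\end{theorem}

\begin{proof}
Fix an integer $M\ge2$. Let $X_i\subseteq G_i$ consist of $M^{2i}$ items, each of size $M^{-2i}$ and value $M^{-i}$. Then $s(X_i)=1$ and $v(X_i)=M^i$. Let $f$ be a deterministic mechanism in the lottery. On the profile that consists of $X_i$ alone, let $z_i=s(f(X_i))$, so that $U_i(X_i)=z_iM^i$.

Starting from this profile, add the items of $X_1,\ldots,X_{i-1}$ one at a time. By Lemma \ref{lem:effect}, $U_i$ falls by at most $\sum_{j=1}^{i-1}M^j\le2M^{i-1}$ in total. Next add the items of $X_{i+1},\ldots,X_n$ one at a time. Each changes $U_i$ by less than $M^{-i}$. But $U_i$ is always an integer multiple of $M^{-i}$, so it does not change at all. On the complete profile $X$, agent $i$'s packed items therefore have total size $U_i(X)/M^i\ge z_i-2/M$.

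This holds for every $i$, and $f(X)$ is feasible, so $\sum_i z_i\le1+2n/M$. Averaging over the lottery, some $i$ has $\E[z_i]\le1/n+2/M$. On the profile $X_i$, the lottery obtains exactly the fraction $\E[z_i]$ of the optimum. Letting $M\to\infty$ proves the lower bound.

For the upper bound, choose $i$ uniformly at random and return $OPT(R_i)$. Once $i$ is fixed, all other agents get nothing and agent $i$ does best by reporting truthfully, so no coalition gains. The ratio is at most $n$ because $\sum_i v(OPT(X_i))\ge v(OPT(X))$.
\end{proof}

\section{Several Knapsacks or Resources Instead of One}\label{sec:several}

In this section we change the meaning of feasibility and keep the rest of the model. First suppose there are $k$ identical knapsacks. A set is now feasible if it can be split into $k$ parts, each of size at most $1$. Let $GR_k(A)=\{a\in A:L_A(a)\cup\{a\}\text{ is feasible}\}$ be the longest feasible prefix of $A$. Let $MV_k(A)$ consist of the $k$ most valuable items of $A$ (all of them if $|A|<k$), with ties broken by the fixed order. Subsets of feasible sets are feasible, so both mechanisms are substitutable for the same reasons as before. We make no claim about running time here.

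\begin{theorem}\label{thm:multiple}
In the full model with $k$ identical knapsacks, running each of $GR_k^*$ and $MV_k^*$ with probability $\frac12$ is universally strategyproof and $2$-approximate.
\end{theorem}

\begin{proof}
Let $P=GR_k(X)$. By Theorem \ref{thm:transform}, it suffices to show that $v(OPT(X))\le v(P)+v(MV_k(X))$. This is clear if $P=X$. Otherwise, let $o$ be the first item after $P$ and let $\rho=v(o)/s(o)$. The quantity $v(a)-\rho s(a)$ is nonnegative on $P$ and nonpositive on $X\setminus P$. As $s(OPT(X))\le k$,
\[
v(OPT(X))\le\sum_{a\in OPT(X)}(v(a)-\rho s(a))+\rho k\le v(P)+\rho\,(k-s(P)).
\]
Go through $P\cup\{o\}$ by nonincreasing size, placing each item in any knapsack with room for it. This set is infeasible, so we reach a first item $z$ that fits nowhere. At that moment every knapsack has load greater than $1-s(z)\ge0$. Hence $s(P)+s(o)>k(1-s(z))+s(z)$, that is,
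\[
k-s(P)<s(o)+(k-1)s(z).
\]
No knapsack is empty, so at least $k$ items of size at least $s(z)$ have been placed. Let $Q$ consist of $o$ and $k-1$ of these items other than $o$. Every item of $Q$ has value-to-size ratio at least $\rho$, so $\rho\,(k-s(P))\le\rho\,s(Q)\le v(Q)\le v(MV_k(X))$.
\end{proof}

Next suppose there is one knapsack with $d$ resources. An item's size is a nonzero vector in $[0,1]^d$, and a set is feasible if its sizes sum to at most $1$ in every coordinate. The lower bound below combines the many-small-items argument of \cite{FJ} with a family of mutually incompatible large items.

\begin{theorem}\label{thm:dim}
With $d$ resources, the full model admits a universally strategyproof $2d$-approximate mechanism. If the ground sets are unrestricted, every strategyproof mechanism has ratio at least $\frac{(d+1)(n-1)}{n-1+d}$, even in the overstating model.
\end{theorem}

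\begin{proof}
For the upper bound, run HALF-MENU with $s(a)$ equal to the largest coordinate of $a$'s size. Its output is feasible. Also $s(OPT(X))\le d$, so $LP(X)\ge v(OPT(X))/d$, and Theorem \ref{thm:main} gives the claim.

For the lower bound, let $f$ be strategyproof and $\alpha$-approximate, and fix an integer $M\ge2$. For $1\le t<n$, let $\eta_t=M^{-2}(2d)^{-t}$. Choose items $a_{t,1},\ldots,a_{t,d}\in G_t$ of value $1$, where $a_{t,j}$ has size $1-(d-1)\eta_t$ in coordinate $j$ and $\eta_t$ in the others. These $d$ items fit together. Let $H\subseteq G_n$ consist of $M^2$ items, each of value $1/M$ and of size $M^{-2}$ in every coordinate. These also fit together. Item $a_{t,j}$ leaves only $(d-1)\eta_t$ free in coordinate $j$. This is too little for an item of $H$, and too little for an item $a_{t',j'}$ with $t'<t$, all of whose coordinates are at least $\eta_{t'}\ge2d\eta_t$. So no feasible set of these items involves two agents.

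Choose $j_1,\ldots,j_{n-1}\in\{1,\ldots,d\}$ and $h\in H$ uniformly and independently, and let $X=\{a_{1,j_1},\ldots,a_{n-1,j_{n-1}},h\}$. Probabilities below are over these choices and the coins of $f$. At most one item of $X$ is packed, so some fixed $t<n$ has $\Pr[a_{t,j_t}\in f(X)]\le\frac1{n-1}$. Let
\[
Y=X\cup\{a_{t,1},\ldots,a_{t,d}\},\qquad Z=Y\cup H.
\]
Agent $t$ can turn $X$ into $Y$ by overstating, so $\Pr[a_{t,j_t}\in f(Y)]\le\frac1{n-1}$. As $Y$ does not depend on $j_t$, her items contribute at most $\frac d{n-1}$ to $\E[v(f(Y))]$.

On $Z$ the optimum is at least $M$, and items outside $H$ contribute at most $d$ to any feasible set. Hence $\E[v(f(Z)\cap H)]\ge M/\alpha-d$. As $Z$ does not depend on $h$, this means that $\Pr[h\in f(Z)]\ge1/\alpha-d/M$. Agent $n$ can turn $Y$ into $Z$ by overstating, so $\Pr[h\in f(Y)]\ge1/\alpha-d/M$ as well.

On $Y$ the optimum is at least $d$. The agents other than $t$ and $n$ contribute at most $1$ in total, and only when $h$ is not packed. Therefore
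\[
\frac d\alpha\ \le\ \E[v(f(Y))]\ \le\ \frac d{n-1}+\left(1-\frac1\alpha+\frac dM\right)+\frac1M .
\]
Letting $M\to\infty$ gives $\frac{d+1}\alpha\le1+\frac d{n-1}$, as claimed.
\end{proof}

\section{Future Research}\label{sec:future}

For a single knapsack, the optimal ratio in the full model is now known, but several questions remain. First, we obtain any two of universal strategyproofness, polynomial running time and ratio exactly $2$, and we do not know whether all three can hold together. Second, Theorem \ref{thm:n} concerns coalitions that share their gains. It leaves open whether ratio $2$ can be attained by a lottery over deterministic mechanisms in which no coalition can make all of its members strictly better off. Third, with $d$ resources and arbitrarily many agents the optimal ratio lies between $d+1$ and $2d$, and for $k\ge2$ knapsacks we have no lower bound matching Theorem \ref{thm:multiple}. Finally, Theorem \ref{thm:transform} gives a reason to look for good substitutable rules under other packing constraints.

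\end{document}
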